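# On the absence of hierarchical aging in regular solutions of mean field glassy dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the causal equations derived by Franz and Mézard for a particle quenched in an infinite dimensional random potential with long range correlations. They proposed that the solution forgets its initial condition and ages through a hierarchy of time scales which reproduces the Parisi function. We prove that this is impossible, throughout the spin glass phase, for *regular* solutions. These are solutions in which the response decreases and the displacement increases with the observation time, and whose effective temperature at large times is at least the bath temperature and is monotone up to a Hölder error. A regular solution stays at large times within the Edwards–Anderson plateau. It keeps a positive response to its initial condition forever, and its energy in the random potential stays strictly above the static value. Regularity is an assumption: we do not derive it from the equations.

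## 1. Introduction

The theory of aging in mean field glasses with continuous replica symmetry breaking (r.s.b.) was proposed in 1994, by Franz and Mézard for a particle in a random potential [1] and by Cugliandolo and Kurchan for the Sherrington–Kirkpatrick model [2]. In this theory the system forgets every finite time and wanders through a continuum of infinitely separated time scales. Each scale has its own fluctuation dissipation (f.d.) ratio, and together these ratios reproduce the static order parameter. The picture underlies the notion of a spectrum of effective temperatures [3] and the proposal to measure the Parisi function out of equilibrium [4].

The hierarchical solution solves asymptotic equations from which the time derivatives have been removed. The causal equations have a single solution, and Franz and Mézard left open whether it approaches the hierarchical one.

The evidence gathered since is divided. The hierarchy is seen in weakly driven steady states [5], and it is the basis of a recent aging phase diagram for spherical models [6]. On the other hand, numerical studies of several mean field models find that the initial condition is never forgotten [7–10]. The work closest to ours is that of Horner [11]. He studied the present model in a steady drift, by numerical integration and scaling arguments, and found no hierarchy of time scales.

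Rigorous results cover the derivation of the equations for spherical models [12], their high temperature phase [13], and the low temperature threshold energy of the pure $p$-spin model [14]. We know of no theorem for or against the hierarchical solution after a quench.

Here we answer the question of [1] for regular solutions, defined by conditions (H1)–(H3) of sect. 3. We assume no scaling form and no separation of time scales. For such solutions we prove that:

1) between any two large times, the displacement is asymptotically at most its plateau value, and the integrated fluctuation dissipation theorem (f.d.t.) holds;

2) the response to each fixed time has a positive limit, and these finite times supply the whole marginal value of the anomaly;

3) the energy in the random potential does not reach its static value.

In particular, the hierarchical solution cannot be the limit of a regular solution. By an *aging regime* we mean pairs of times, both tending to infinity, whose displacement stays above the plateau by a fixed amount. Aging in the wider sense of [1], a non zero anomaly, does occur.

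The proof uses a nonnegative function $\Delta$ which measures how far the time scales are from being infinitely separated. If an aging regime exists, the correlation equation forces $\Delta$ to tend to zero, which yields the Parisi function. We then show that if $\Delta$ is small on an interval of time, it is smaller still on a much shorter subinterval carrying almost the same integrated response. Iteration gives a contradiction.

Two ingredients are classical. The correlation and response equations coincide when the f.d. ratio is constant [15], and sect. 5 contains a quantitative version of this fact. The iteration is of the kind familiar from De Giorgi's regularity theory.

Sect. 2 defines the model and gives three exact identities. Sect. 3 recalls the statics and states the theorem. Sect. 4 studies the large time limit, sect. 5 excludes an aging regime, and sect. 6 completes the proof.

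## 2. The model

A particle $\phi\in\mathbb R^N$ follows a Langevin dynamics at temperature $T\ge0$ in the potential $\mu\phi^2/2+V(\phi)$. The field $V$ is Gaussian, with

$$\overline{V(\phi)V(\phi')}=-Nf\big((\phi-\phi')^2/N\big),\qquad f(b)=\frac{(\theta+b)^{1-\gamma}}{2(1-\gamma)} .$$

Throughout, $\mu,\theta>0$ and $0<\gamma<1$.

We write $C_{ts}$ and $r_{ts}$ for the correlation and the response, and set

$$g(b)=(\theta+b)^{-\gamma},\qquad y(b)=-2g'(b)=2\gamma(\theta+b)^{-1-\gamma},$$

$$b_{ts}=C_{tt}+C_{ss}-2C_{ts},\qquad k_{ts}=y(b_{ts})\,r_{ts},\qquad \lambda_t=\mu+\int_0^tk_{tu}\,du .$$

The kernel called $m$ in [1] is $-k$. The $N=\infty$ equations of [1] read, for $t>s$,

$$\partial_tr_{ts}=-\lambda_tr_{ts}+\int_s^tk_{tu}r_{us}\,du,\qquad r_{tt}=1, \tag{1}$$

$$\partial_tC_{ts}=D(t,s),\qquad \tfrac12\tfrac{d}{dt}C_{tt}=D(t,t)+T, \tag{2}$$

where

$$D(t,s)=-\mu C_{ts}+\int_0^sg(b_{tu})r_{su}\,du-\int_0^tk_{tu}(C_{ts}-C_{us})\,du .$$

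These equations are our starting point. A solution is a pair $(C,r)$, continuously differentiable on $0\le s\le t$, with $b\ge0$ and an arbitrary initial value $C_{00}\ge0$. We extend $C$ and $b$ symmetrically, and set $r_{ts}=0$ for $s>t$. The energy is $\mu C_{tt}/2+\mathcal V(t)$, where

$$\mathcal V(t)=-\int_0^tg(b_{tu})r_{tu}\,du$$

is the contribution of the random potential.

Define

$$\chi_{ts}=\int_s^tr_{tu}\,du,\qquad F_{ts}=\mu+\int_0^sk_{tu}\,du,$$

$$\Theta(a,a')=g(a)-g(a')+\tfrac12y(a)(a'-a).$$

The last function satisfies

$$\Theta(a,a)=0,\qquad \partial_{a'}\Theta=\tfrac12\big(y(a)+y(a')\big)\in(0,y(0)]. \tag{3}$$

**Lemma 1.** *Every solution has $0<r\le1$ and $\chi\le1/\mu$. The functions $F$, $b$, $\partial_tb$, $\partial_sb$ and $\partial_sr$ are bounded. For $s<t$,*

$$1-F_{ts}\chi_{ts}=\partial_t\chi_{ts}+\int_s^tk_{tu}(\chi_{ts}-\chi_{us})\,du, \tag{4}$$

$$1=r_{ts}+\int_s^tr_{tu}F_{us}\,du, \tag{5}$$

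$$\begin{aligned}\tfrac12(\lambda_t+\lambda_s)b_{ts}-2T={}&\int_0^tr_{tu}\Theta(b_{tu},b_{su})\,du+\int_0^sr_{su}\Theta(b_{su},b_{tu})\,du\\&-\tfrac12(\partial_t+\partial_s)b_{ts}-2Tr_{ts}.\end{aligned} \tag{6}$$

The proof is in the appendix. At $s=0$, equation (5) is the Ward identity of [1],

$$r_{t0}+\mu\chi_{t0}=1. \tag{7}$$

At fixed $t$ we may use $x=\chi_{ts}$ as a variable in place of $s$. We call $x$ the *level*, and define

$$B_t(x)=b_{ts},\qquad \Delta_t(x)=\frac1x-F_{ts}.$$

Then

$$\Delta_t'(x)=y(B_t(x))-x^{-2}. \tag{8}$$

The function $B_t$ is the f.d. plot. Half its slope is the effective temperature,

$$T_{\rm eff}(t,s)=-\frac{\partial_sb_{ts}}{2r_{ts}}=\tfrac12B_t'(x),$$

and (A2) below gives $T_{\rm eff}(t,t)=T$. The ratio $T/T_{\rm eff}$ is the f.d. ratio of the displacement, as used in [11]. In the ratio $U$ of [1], $-\frac12\partial_sb_{ts}$ is replaced by $\partial_sC_{ts}$; these two derivatives differ by $\frac12dC_{ss}/ds$.

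## 3. Static replica solution and statement of the theorem

The function $x^2y(2Tx)$ increases strictly from $0$ to $\infty$. Let $x_m$ be the point where it equals $1$, and put $b_m=2Tx_m$. This is the plateau $2(\tilde q-q_1)$ of the statics [16] and of the equilibrium dynamics [17]. The spin glass phase is $x_m<1/\mu$, that is

$$T<T_c=\frac\mu2\Big[(2\gamma/\mu^2)^{1/(1+\gamma)}-\theta\Big].$$

In our variables, the r.s.b. solution recalled in [1] is the plot

$$B_*(x)=\begin{cases}2Tx,&0\le x\le x_m,\\(2\gamma x^2)^{1/(1+\gamma)}-\theta,&x_m\le x\le1/\mu,\end{cases}$$

with $\mathcal V_*=-\int_0^{1/\mu}g(B_*(x))\,dx$. On the second branch $y(B_*)=x^{-2}$, and $2T/B_*'$ is the Parisi parameter. The notation $B_*'(x_m)$ means the right derivative.

The proposal of [1] is that $r_{t0}\to0$, and that the second branch is traced out by pairs of times which both tend to infinity.

We call a solution **regular** if it satisfies the following conditions.

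**(H1)** For each $s\ge0$, $r_{ts}$ is nonincreasing and $b_{ts}$ is nondecreasing in $t\ge s$.

**(H2)** There is $t_0$ such that $T_{\rm eff}(t,s)\ge T$ for $t\ge s\ge t_0$.

**(H3)** For each compact interval $I\subset(x_m,\infty)$ there are $A<\infty$ and $\alpha\in(0,1]$ such that, for all large $t$,

$$B_t'(x')\ge B_t'(x)-A(x'-x)^\alpha\qquad\text{for }x,x'\in I,\quad x<x'\le\chi_{tt_0}.$$

Both (H2) and (H3) hold if $T_{\rm eff}(t,s)$ is nonincreasing in $s\in[t_0,t]$. This is the analogue of the monotonicity of $U$ observed numerically in [1], which is what allows the f.d. ratio to be read as a probability law. Condition (H3) also holds if the slopes of the plots are uniformly Hölder on $I$, whether or not they are monotone.

**Theorem.** *Let $0\le T<T_c$, and consider a regular solution of (1)–(2).*

*1) There is no aging regime:*

$$\lim_{s\to\infty}\sup_{t\ge s}b_{ts}=b_m,\qquad\lim_{s\to\infty}\sup_{t\ge s}\chi_{ts}=x_m,\qquad\lim_{s\to\infty}\sup_{t\ge s}|b_{ts}-2T\chi_{ts}|=0 .$$

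*2) The limit $\rho(s)=\lim_{t\to\infty}r_{ts}$ is strictly positive for every $s\ge0$, and*

$$\rho(0)+\mu\int_0^\infty\rho(s)\,ds=1-\mu x_m,\qquad\int_0^\infty\lim_{t\to\infty}k_{ts}\,ds=\frac1{x_m}-\mu .$$

*3) The energy in the random potential stays above its static value:*

$$\liminf_{t\to\infty}\mathcal V(t)\ge\mathcal V_*+\frac{B_*'(x_m)}{4\gamma}\,\rho(0)>\mathcal V_* .$$

The second integral in 2) is minus the marginal anomaly of [1, 17]. By 3), the energy and $C_{tt}$ cannot both converge to their static values.

We assume (H1) and (H2) from now on. Condition (H3) enters through sect. 5.

By (7), $\mu\chi_{ts}=1-r_{t0}-\mu\int_0^sr_{tu}\,du$. Hence (H1) implies that $\chi_{ts}$ is nondecreasing in $t$, and also that $F_{ts}$ is nonincreasing in $t$. With (H2) we obtain:

$$b_{ts},\ \chi_{ts}\text{ and }-F_{ts}\text{ do not decrease when }[s,t]\subset[t_0,\infty)\text{ is enlarged.} \tag{9}$$

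Equation (4) gives $\Delta_t\ge0$ on $(0,\chi_{t0}]$. Condition (H2) gives $B_t(x)\ge2Tx$ for $x\le\chi_{tt_0}$.

We shall use (6) through the quantity

$$S_t(x,\beta)=\tfrac12\lambda_t\beta-T-\int_0^x\Theta(B_t(z),\beta)\,dz .$$

It is Lipschitz in $(x,\beta)$ for bounded $\beta$, uniformly in $t$. Put

$$\vartheta(b)=g(b)-\tfrac12b\,y(b)=(b\,g(b))'=(1-\gamma)g(b)+\tfrac\theta2y(b).$$

Since $\lambda_t-\int_0^xy(B_t)=1/x-\Delta_t(x)$, we have

$$S_t(x,\beta)=\frac\beta{2x}+xg(\beta)-T-\int_0^x\vartheta(B_t(z))\,dz-\frac\beta2\Delta_t(x). \tag{10}$$

**Lemma 2.** *Suppose that $\chi_{tt_0}\ge x_m$ and $x_m\le x\le\chi_{t0}$. Then*

$$\int_0^x\big[g(B_t)-g(B_*)\big]\,dz\le\tfrac14xB_*'(x)\Delta_t(x). \tag{11}$$

*Moreover, with $\kappa=\frac{1-\gamma}{2(1+\gamma)}B_*'(x_m)>0$ and any $\beta\ge0$,*

$$S_t(x,\beta)\ge\kappa\int_{x_m}^x\Delta_t\,dz-\tfrac12\big[xB_*'(x)+\beta-B_*(x)\big]\Delta_t(x). \tag{12}$$

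*Proof.* We use the standard proof of the Hardy–Littlewood–Pólya majorization inequality. Let $\varphi$ be $g$ or $\vartheta$. It is a decreasing function of $b$ and a concave function of $y(b)$, since $g=(y/2\gamma)^{\gamma/(1+\gamma)}$.

On $[0,x_m]$ we have $\varphi(B_t)\le\varphi(B_*)$. On $[x_m,x]$, concavity and (8) give $\varphi(B_t)-\varphi(B_*)\le\sigma\Delta_t'$, where $\sigma=(\varphi'/y')(B_*)>0$ is increasing. Integrating by parts and using $\Delta_t(x_m)\ge0$,

$$\int_0^x[\varphi(B_t)-\varphi(B_*)]\,dz\le\sigma(x)\Delta_t(x)-\int_{x_m}^x\sigma'\Delta_t\,dz .$$

For $\varphi=g$ one finds $\sigma=xB_*'/4$, which proves (11). For $\varphi=\vartheta$ one finds

$$\sigma=\tfrac12(xB_*'-B_*),\qquad\sigma'=\frac{1-\gamma}{2(1+\gamma)}B_*'\ge\kappa .$$

Finally, for $x\ge x_m$,

$$T+\int_0^x\vartheta(B_*)\,dz=\min_{\beta\ge0}\Big[\frac\beta{2x}+xg(\beta)\Big].$$

Indeed the minimum is attained at $\beta=B_*(x)$, the two sides agree at $x_m$, and both have derivative $\vartheta(B_*)$. Substitution in (10) gives (12). ∎

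## 4. Analytic study of the large time limit

By monotonicity, $r_{ts},b_{ts},\chi_{ts},F_{ts}$ have limits $\rho(s),\bar b(s),\bar\chi(s),\bar F(s)$ as $t\to\infty$. The last three have limits $b_\infty,x_\infty,F_\infty$ as $s\to\infty$. Dominated convergence on bounded intervals gives

$$\bar\chi(s)=x_\infty+\int_s^\infty\rho\,du,\qquad\bar F(s)=F_\infty-\int_s^\infty y(\bar b)\rho\,du. \tag{13}$$

Consequently, if $\varphi$ is bounded and has a limit at infinity,

$$\int_s^tr_{tu}\varphi(u)\,du\longrightarrow\int_s^\infty\rho\varphi\,du+x_\infty\varphi(\infty). \tag{14}$$

Apply this to (5), and let $s\to\infty$ along a sequence on which the integrable function $\rho$ tends to zero. We get

$$x_\infty F_\infty=1. \tag{15}$$

**Proposition 3.** *Assume (H1) and (H2). If $x_\infty\le x_m$, then $b_\infty=2Tx_\infty$. If $x_\infty>x_m$, then $\int_{x_m}^x\Delta_t\,dz\to0$ as $t\to\infty$, for every $x\in(x_m,x_\infty)$.*

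*Proof.* Put $\xi_t=\min(x_\infty,\chi_{tt_0})$, which tends to $x_\infty$, and $S_t^\circ=S_t(\xi_t,b_\infty)$.

For fixed $s_0$ we have $\Delta_t(\chi_{ts_0})\to1/\bar\chi(s_0)-\bar F(s_0)$. By (8), the functions $\Delta_t$ are uniformly Lipschitz away from $0$. Letting $s_0\to\infty$ and using (15), we obtain $\Delta_t(\xi_t)\to0$.

Now take $t_0\le s_0<s<t$ and $\beta_0=\bar b(s_0)$. By (9), $b\le\beta_0$ for every pair of times later than $s_0$. In (6) we therefore replace the second argument of $\Theta$ by $\beta_0$ when $u>s_0$, and use (3) when $u<s_0$. This gives

$$\begin{aligned}S_t(\chi_{ts_0},\beta_0)+S_s(\chi_{ss_0},\beta_0)\le{}&\tfrac12(\lambda_t+\lambda_s)(\beta_0-b_{ts})\\&+y(0)\int_0^{s_0}(b_{tu}-b_{su})\,du-\tfrac12\partial_sb_{ts}.\end{aligned}$$

Average over $s\in[s_1,s_1+1]$. Then let $t$, $s_1$ and $s_0$ tend to infinity, in this order. Each term on the right tends to zero, so

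$$\limsup_{t\to\infty}S_t^\circ+\liminf_{t\to\infty}S_t^\circ\le0. \tag{16}$$

If $x_\infty>x_m$, inequality (12) gives $S_t^\circ\ge\kappa\int_{x_m}^{\xi_t}\Delta_t\,dz-o(1)$. The assertion follows from (16) and $\Delta_t\ge0$.

If $x_\infty\le x_m$, put $\Phi(\beta)=\beta/(2x_\infty)+x_\infty g(\beta)$. For $x\le\chi_{tt_0}$ we have

$$\int_0^x\vartheta(B_t)\,dz\le\int_0^x\vartheta(2Tz)\,dz=xg(2Tx).$$

Hence (10) gives $S_t^\circ\ge\Phi(b_\infty)-\Phi(2Tx_\infty)-o(1)$. The function $\Phi$ is strictly increasing for $\beta\ge2Tx_\infty$, because $x_\infty^2y(2Tx_\infty)\le1$. Since $b_\infty\ge2Tx_\infty$ by (H2), inequality (16) forces equality. ∎

In the second case, (8) and the monotonicity of $B_t$ imply that $B_t\to B_*$ on $(x_m,x_\infty)$. So under (H1) and (H2) an aging regime would have to follow the Parisi function, as proposed in [1]. We now show that under (H3) this case does not occur.

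## 5. The non asymptotic regime: absence of aging

Suppose that the solution is regular and that $x_\infty>x_m$. Fix

$$x_m<x_-<x_+<x_+'<x_\infty .$$

Choose $t_1\ge t_0$ such that, for $t\ge t_1$, we have $\chi_{tt_0}>x_+'$ and (H3) holds on $[x_-,x_+']$.

In this section the constants $A$, and those implied by $O(\cdot)$, may depend on the solution and on these choices. They do not depend on the times or on the small parameter $\delta$.

Averaging (H3) over $x'\in[x,x_+']$ shows that $B_t'$ is bounded on $[x_-,x_+]$. Since $\Delta_t''=y'(B_t)B_t'+2x^{-3}$ and $y'<0$, we get

$$\Delta_t''(x')\le\Delta_t''(x)+A(x'-x)^\alpha\qquad(x_-\le x<x'\le x_+,\ t\ge t_1). \tag{17}$$

Define the *size* of a time interval $J=[p,p']$ to be $\chi(J)=\chi_{p'p}$. It is continuous and monotone under inclusion. It is at most the length of $J$, because $r\le1$.

For small $\delta>0$ put

$$\varepsilon=\delta^{1/(3+\alpha)},\qquad\omega=\varepsilon^\alpha,\qquad\Lambda=\sqrt\omega,\qquad n=\lceil4\log_2(1/\delta)\rceil,\qquad\eta=2^{-n}\le\delta^4 .$$

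**Proposition 4.** *The following holds for all small enough $\delta$. Let $J\subset[t_1,\infty)$ have size $X\in[x_-+5\Lambda,x_+]$, and suppose that*

$$\int_{x_m}^X\Delta_t\,dz\le\delta\qquad\text{for all }t\in J .$$

*Then $J$ contains an interval $J'$, of at most half its length and of size $X'\ge X-4\Lambda$, such that*

$$\int_{x_m}^{X'}\Delta_t\,dz\le\delta/2\qquad\text{for all }t\in J' .$$

*Proof.*

**Step 1: the plots are close to the static one.** Let $\zeta\ge0$ be a fixed smooth bump, rescaled to have integral one and a support of width $\varepsilon$ in $[x_-,X]$. For $t\in J$, integration by parts and $\Delta_t\ge0$ give

$$\int\zeta\,\Delta_t^{(j)}=O(\delta\varepsilon^{-1-j}),\qquad j=0,1,2 .$$

Take $j=2$ and use (17). A bump just to the left of $x$ bounds $\Delta_t''(x)$ from above, and one just to the right bounds it from below. The cases $j=1$ and $j=0$ then bound $\Delta_t'$ and $\Delta_t$. On $[x_-+\varepsilon,X-\varepsilon]$ we obtain

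$$|\Delta_t''|\le A\omega,\qquad|\Delta_t'|\le A\varepsilon\omega,\qquad\Delta_t\le A\varepsilon^2\omega. \tag{18}$$

By (8) it follows that

$$|B_t-B_*|\le A\varepsilon\omega,\qquad|B_t'-B_*'|\le A\omega. \tag{19}$$

We shall use these bounds only on $[X-4\Lambda,X-\Lambda/2]$, which lies in that range.

**Step 2: bisection.** An interval $K=[p,p']\subset J$ has a unique point $m$ such that $[p,m]$ and $[m,p']$ have the same size, say $\chi(K)-d$. Call these two intervals the children of $K$.

We have $\int_p^mr_{p'u}\,du=d$, and $\chi_{p'p}-\chi_{up}\ge d$ for $u\in[p,m]$. Since $y(b)$ is bounded below, (4) gives

$$d^2\le A\,\Delta_{p'}(\chi(K)).$$

Let $H(K)$ be the difference between $\chi(K)$ and the smallest size among the descendants of $K$ of generation $2n+3$. Adding the losses along a line of descent,

$$H(K)^2\le An^2\sup\big\{\Delta_t(x):\ t\in K,\ \chi(K)-H(K)\le x\le\chi(K)\big\}. \tag{20}$$

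If $\chi(K)\in[X-3\Lambda,X-\Lambda]$, induction on the generations and (18) give the first bound

$$H(K)\le An\varepsilon\Lambda=o(\Lambda). \tag{21}$$

**Step 3: choice of a level.** Put $\Psi=b+\chi-F$. The $2^n$ descendants of $K=[p,p']$ of generation $n$ partition $K$. One of them, $K'=[v,v']$, satisfies

$$\frac{v'-v}{p'-p}+(\Psi_{v'p}-\Psi_{vp})+\int_0^pr_{pu}(b_{v'u}-b_{vu})\,du\le A\eta, \tag{22}$$

because all three terms are nonnegative and their sum over the descendants is bounded. We call such a descendant *quiet*.

Suppose that $\chi(K)\in[X-3\Lambda,X-\Lambda]$. As $t$ runs over a quiet $K'$, each of $b_{tp},\chi_{tp},F_{tp}$ varies by $O(\eta)$. These three numbers determine the value and the slope of $\Delta_t$ at the level $\chi_{tp}$. Hence, with $\bar x=\chi_{v'p}\in[\chi(K'),\chi(K)]$, the bounds (18) and (8) give, for $t,t'\in K'$,

$$\begin{aligned}|\Delta_t(x)-\Delta_{t'}(x)|&\le A\eta+A\omega(x-\bar x)^2,\\|B_t(x)-B_{t'}(x)|&\le A\eta+A\omega|x-\bar x| .\end{aligned} \tag{23}$$

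Choose $K_0\subset J$ of size $X-\Lambda$, and let $K_{j+1}$ be a quiet descendant of $K_j$. These intervals shrink to a point $t^*$. By hypothesis there is a level $x^\circ\in[X-3\Lambda,X-2\Lambda]$ with $\Delta_{t^*}(x^\circ)\le\delta/\Lambda$.

Add the Taylor expansions of $\Delta_{t^*}(x)$ and $\Delta_{t^*}(2x^\circ-x)$ about $x^\circ$. Since the second value is nonnegative,

$$\Delta_{t^*}(x)\le2\delta/\Lambda+A\omega(x-x^\circ)^2\qquad(|x-x^\circ|\le\Lambda). \tag{24}$$

Let $j_0$ be the last index with $\chi(K_{j_0})\ge x^\circ$. By (21), $j_0\to\infty$ as $\delta\to0$. For fixed $i$ put

$$M_i=\max\{H(K_j):\ j_0-i\le j\le j_0\}.$$

For $j$ in this range, the levels which enter (20) for $K_j$ are within $(i+1)M_i$ of $x^\circ$. They are also within $2M_{i+1}$ of the level $\bar x$ attached to $K_j\subset K_{j-1}$. Thus (20), (23) and (24) give

$$M_i^2\le A_in^2\big(\delta/\Lambda+\omega M_{i+1}^2\big).$$

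We iterate this $i_0$ times, where $i_0$ depends only on $\alpha$ and is such that $(n^2\omega)^{i_0}\le\delta$ for small $\delta$. The result is

$$H(K_{j_0})\le h:=An\sqrt{\delta/\Lambda}.$$

For small $\delta$ we have

$$h\le\omega,\qquad\sqrt\eta+\omega\delta\le\omega h^2,\qquad\omega h^2=O(n^2\Lambda\delta)=o(\delta). \tag{25}$$

From now on $K=K_{j_0}=[p,p']$ and $K'=K_{j_0+1}$. We call $\mathcal B=[\chi(K)-h,\chi(K)]$ the *band*. Every subinterval of $K$ which contains a descendant of generation $2n+3$ has its size in $\mathcal B$.

**Step 4: choice of two times.** Each child of $K'$ has $2^n$ descendants of generation $n$. Number them outwards from the point separating the two children, and pair those with equal numbers.

Let $L=[l,l']$ and $R=[e,e']$ be such a pair, with $L$ the earlier. By (9), the oscillation of $\Psi$ on $R\times L$ is $\Psi_{e'l}-\Psi_{el'}$. These differences telescope over the pairs. We may therefore choose the pair so that

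$$b,\ \chi\text{ and }F\text{ vary by }O(\eta)\text{ on }R\times L. \tag{26}$$

Let $L^\circ$ and $R^\circ$ be the second, in time order, of the four grandchildren of $L$ and of $R$. These grandchildren belong to generation $2n+3$ of $K$. Their lengths are at least their sizes, and hence at least $x_m$.

Fix any $t\in R^\circ$. By (26) and the mean value theorem, there is $s\in L^\circ$ with

$$r_{ts}+|\partial_sb_{ts}|\le A\eta. \tag{27}$$

We also have

$$\partial_t\chi_{ts}\le A\sqrt\eta. \tag{28}$$

To see this, note that (H1) gives $\int_0^t|\partial_tr_{tu}|\,du=1-\partial_t\chi_{t0}\le1$. So $\int_0^t|\partial_tk_{tu}|\,du$ is bounded, and (4) shows that $\partial_t\chi_{ts}$ is uniformly Lipschitz in $t$. It is nonnegative and its integral over $R$ is $O(\eta)$, which proves (28).

Put

$$x=\chi_{ts}\in\mathcal B,\qquad\beta=b_{ts},\qquad c=B_*'(x).$$

Whenever $w\in K'$ and $\chi_{wu}\in\mathcal B$, equations (8), (19) and (23) give

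$$\begin{aligned}b_{wu}&=\beta+c(\chi_{wu}-x)+O(\omega h),\\F_{wu}&=F_{ts}-y(\beta)(\chi_{wu}-x)+O(\omega h).\end{aligned} \tag{29}$$

Thus in the band all the plots are close to one straight line.

**Step 5: the cancellation.** By (6), (27) and $\partial_tb_{ts}\ge0$,

$$S_t(x,\beta)+S_s(x,\beta)\le I_1+I_2+A\eta,$$

where

$$I_1=\int_s^t\Big[r_{tu}\big(g(\beta)-g(b_{us})\big)-\tfrac12k_{tu}(\beta-b_{us})\Big]du,$$

$$I_2=\int_0^s\big[r_{tu}\Theta(b_{tu},b_{su})+r_{su}\Theta(b_{su},b_{tu})\big]du-\int_0^x\Theta(B_s(z),\beta)\,dz .$$

We first claim that

$$I_1=-\frac c2\int_s^t\big[r_{tu}(F_{us}-F_{ts})+k_{tu}(x-\chi_{us})\big]du+O(\omega h^2). \tag{30}$$

There are three ranges of $u$.

- On $[s,l']$, both integrands are $O(r_{tu})$, and $\int r_{tu}\,du=O(\eta)$ by (26).
- On $[e,t]$, both integrands are $O(\eta\,r_{tu})$ by (26).
- On $[l',e]$, the interval $[s,u]$ contains a grandchild of $L$, so $\chi_{us}\in\mathcal B$. By (29) the two integrands differ by $O(\omega h\,r_{tu})$. Moreover $\int r_{tu}\,du=\chi_{tl'}-\chi_{te}\le h$, because $[e,t]$ contains a grandchild of $R$.

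This proves (30). Its two integrals are given exactly by (5) and (4): they equal $x\Delta_t(x)-r_{ts}$ and $x\Delta_t(x)-\partial_t\chi_{ts}$. With (25), (27) and (28), we get

$$I_1=-cx\Delta_t(x)+O(\omega h^2). \tag{31}$$

Next put $x_1=\chi_{sl}\in\mathcal B$. The first integral of $I_2$ also has three ranges.

- On $[0,p]$ we have $r_{tu},r_{su}\le r_{pu}$. By (3) and (22), the contribution is $O(\eta)$.
- On $[l,s]$, by (26), we have $\int r_{tu}\,du=O(\eta)$ and $b_{tu}=\beta+O(\eta)$. The contribution is $\int_0^{x_1}\Theta(B_s,\beta)\,dz+O(\eta)$.
- On $[p,l]$, both $\chi_{tu}$ and $\chi_{su}$ lie in $\mathcal B$, so $r_{tu}$ and $r_{su}$ have integrals at most $h$. Put $G(u)=\chi_{tu}-\chi_{su}$, so that $G'=r_{su}-r_{tu}$. By (3) and (29), the integrand is
$$c\,y(\beta)\,GG'+O(\omega h)(r_{tu}+r_{su}).$$
Now $G(p)=O(\eta)$ by (22), and $G(l)=x-x_1+O(\eta)$ by (26). The contribution is $\frac12c\,y(\beta)(x-x_1)^2+O(\omega h^2)$.

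On the other hand, (3) and (29) give

$$\int_{x_1}^x\Theta(B_s(z),\beta)\,dz=\tfrac12c\,y(\beta)(x-x_1)^2+O(\omega h^2).$$

Therefore $I_2=O(\omega h^2)$, and

$$S_t(x,\beta)+S_s(x,\beta)\le-cx\Delta_t(x)+A\omega h^2. \tag{32}$$

We now apply (12) at the times $t$ and $s$. By (23), $\Delta_s(x)=\Delta_t(x)+O(\omega h^2)$. By (18) and (19), the product of $\beta-B_*(x)$ with either of these values is $O(\varepsilon^3\omega^2)=O(\omega\delta)$. Hence

$$S_t(x,\beta)+S_s(x,\beta)\ge\kappa\int_{x_m}^x\Delta_t\,dz-cx\Delta_t(x)-A\omega h^2. \tag{33}$$

The terms $cx\Delta_t(x)$ in (32) and (33) cancel. For every $t\in R^\circ$ we are left with

$$\int_{x_m}^{\chi(K)-h}\Delta_t\,dz\le A\omega h^2=o(\delta).$$

Take for $J'$ a subinterval of $R^\circ$ of size $\chi(K)-h\ge X-4\Lambda$. By (22), its length is at most $A\eta$ times that of $J$. ∎

We can now reach the contradiction. The quantity $\Lambda$ is a positive power of $\delta$. So we may take $\delta$ small enough that Proposition 4 applies to it and to all smaller values, and that

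$$5\sum_{i\ge0}\Lambda(2^{-i}\delta)\le x_+-x_- .$$

By Proposition 3 there is $t_2\ge t_1$ such that $\int_{x_m}^{x_+}\Delta_t\,dz\le\delta$ for all $t\ge t_2$. Since $\bar\chi(t_2)\ge x_\infty>x_+$, some bounded interval starting at $t_2$ has size $x_+$.

Apply Proposition 4 repeatedly, with $\delta,\delta/2,\delta/4,\dots$. We obtain intervals of size at least $x_-$ whose lengths tend to zero. This is impossible, because the size is at most the length. Hence, for a regular solution,

$$x_\infty\le x_m. \tag{34}$$

## 6. Memory of the finite times

We complete the proof of the theorem. By (34) and Proposition 3, $b_\infty=2Tx_\infty$.

**Positivity of the memory.** Equations (7), (13) and (34) give

$$\rho(0)+\mu\int_0^\infty\rho\,ds=1-\mu x_\infty>0. \tag{35}$$

Differentiating (5) in $s$,

$$\partial_sr_{ts}=\lambda_sr_{ts}-\int_s^tr_{tu}k_{us}\,du. \tag{36}$$

So $\rho$ is Lipschitz, and $\rho(u)\le e^{A(u-s)}\rho(s)$ for $u\ge s$. With (35) this implies $\rho(0)>0$.

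Suppose that $\rho$ has a first zero $s_1$. It then vanishes on $[s_1,\infty)$. Integrate (36) in $s$, and let $t\to\infty$ with the help of (14). Almost everywhere on $[0,s_1]$ we get

$$\rho'(s)\ge-y(0)\Big[\int_s^{s_1}\rho\,du+x_\infty\rho(s)\Big]\ge-A'\rho(s),$$

for a constant $A'$ depending on $s_1$. This contradicts $\rho(s_1)=0$. So $\rho>0$ everywhere.

**Marginality.** Put $P(s)=\int_s^\infty\rho\,du>0$. Since $\Delta_t\ge0$, equations (13) and (15) give, for $s\ge t_0$,

$$1\ge\bar F(s)\bar\chi(s)\ge\Big(\frac1{x_\infty}-y(b_\infty)P(s)\Big)\big(x_\infty+P(s)\big).$$

Subtract $1$, divide by $P(s)$ and let $s\to\infty$. We get $x_\infty^2y(2Tx_\infty)\ge1$, that is $x_\infty\ge x_m$.

Thus $x_\infty=x_m$ and $b_\infty=b_m$. This proves the first two limits in 1). The two identities in 2) are (35) and (15).

**The f.d.t.** By (H2), for $t\ge s\ge s_0\ge t_0$,

$$0\le b_{ts}-2T\chi_{ts}\le b_{ts_0}-2T\chi_{ts_0}.$$

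The right side tends to zero when first $t$ and then $s_0$ tend to infinity. This proves the last limit in 1).

**The energy.** Since $\rho>0$, we have $\chi_{tt_0}>x_m$ for large $t$. Apply (11) at $X=\chi_{t0}$, where $\Delta_t(X)=1/X-\mu$:

$$\mathcal V(t)-\mathcal V_*\ge\int_X^{1/\mu}g(B_*)\,dx-\tfrac14XB_*'(X)\Big(\frac1X-\mu\Big).$$

On the second branch, $g(B_*(x))=\frac{1+\gamma}{4\gamma}\,xB_*'(x)\,x^{-2}$, and $xB_*'(x)$ is increasing. So the integral is at least $\frac{1+\gamma}{4\gamma}XB_*'(X)(1/X-\mu)$. By (7),

$$\mathcal V(t)-\mathcal V_*\ge\frac{B_*'(X)}{4\gamma}(1-\mu X)\ge\frac{B_*'(x_m)}{4\gamma}\,r_{t0}.$$

This proves 3). ∎

## Conclusions

For regular solutions the question of Franz and Mézard has a negative answer. The plateau and the marginal value of the anomaly are the predicted ones. But the anomaly comes from a permanent memory of the finite times, and no hierarchy of crossover domains survives. This is strong ergodicity breaking, of the kind seen numerically in other models [7–10]. Equivalently, any solution in the spin glass phase with $r_{t0}\to0$, or with an aging regime, must violate one of (H1)–(H3).

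The main problem left open is to derive these conditions from the equations. They express the qualitative behaviour reported in [1], but the numerical evidence there concerns closely related quantities and short times. Without (H3), Proposition 3 still shows that the Parisi function is the only candidate for an aging regime. The theorem then says that the slopes of the plots could approach it neither as monotone functions nor with a uniform Hölder bound.

The result concerns a quench with $N\to\infty$ taken first. It says nothing about times which grow with $N$, or about driven systems. We have not treated manifolds of positive dimension, the spherical models or the Sherrington–Kirkpatrick model. The continuous hierarchies proposed for the last two in [2, 6] deserve to be examined by the same method.

## Appendix A

We prove Lemma 1. As long as $r\ge0$, equation (1) gives $\partial_tr\ge-\lambda_tr$. By continuity, $r$ stays strictly positive.

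Regard $k$ as given. Equation (1) says that $r$ is the resolvent of a linear Volterra equation: for every $C^1$ function $\varphi$ on $[s,\infty)$,

$$\varphi(t)=r_{ts}\varphi(s)+\int_s^tr_{tu}\Big[\varphi'(u)+\lambda_u\varphi(u)-\int_s^uk_{uv}\varphi(v)\,dv\Big]du .$$

The choice $\varphi=1$ gives (5). Since $F\ge\mu$, it follows that $r\le1$, $\chi\le1/\mu$ and $F\le\mu+y(0)/\mu$. Then (36) bounds $\partial_sr$.

Integrating (1) over its second argument gives

$$\partial_t\chi_{ts}=1-\lambda_t\chi_{ts}+\int_s^tk_{tu}\chi_{us}\,du .$$

This is (4), because $\lambda_t=F_{ts}+\int_s^tk_{tu}\,du$.

With $k$, $r$ and $g(b)$ regarded as given, (2) is a linear causal system for the symmetric kernel $C$. Its solution is unique by Gronwall's lemma. Substitution shows that it is

$$C_{ts}=C_{00}r_{t0}r_{s0}+2T\int_0^{\min(t,s)}r_{tu}r_{su}\,du+\int_0^t\!\!\int_0^sr_{tu}\,g(b_{uv})\,r_{sv}\,dv\,du. \tag{A1}$$

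So $C$, $b$ and $D$ are bounded. Differentiating (A1) gives $\partial_tC_{ts}=D(t,s)+2Tr_{st}$ for either order of $t\ne s$. Hence

$$\tfrac12\partial_tb_{ts}=T-2Tr_{st}+D(t,t)-D(t,s), \tag{A2}$$

which bounds both derivatives of $b$.

Finally, $C_{tt}-C_{tu}-C_{ts}+C_{us}=\frac12(b_{ts}+b_{tu}-b_{su})$. Therefore

$$\begin{aligned}D(t,t)-D(t,s)={}&-\mu(C_{tt}-C_{ts})+\int_0^\infty g(b_{tu})(r_{tu}-r_{su})\,du\\&-\tfrac12\int_0^tk_{tu}(b_{ts}+b_{tu}-b_{su})\,du .\end{aligned}$$

Adding (A2) to the same equation with $t$ and $s$ exchanged gives (6). ∎
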